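# A Short Proof that Credal Classification in Sum-Product Networks is coNP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal sum-product networks are sum-product networks whose weights range over sets. Mauá, Conaty, Cozman, Poppenhaeger and de Campos proved that deciding whether one class dominates another in such a model is coNP-hard. Their reduction starts from irrational weights, and much of their proof is spent showing that these can be rounded safely. We give an exact reduction whose correctness is a single identity: up to a positive factor, the difference between the probabilities of the two classes is the mean squared distance between a random product of integers and a target. Like the original, the reduction uses tree-shaped networks over binary variables. The same identity shows that the problem remains hard when the weights are written in unary and, if nodes can be shared, when there are only two classes.

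*Keywords:* Sum-product networks, credal classification, imprecise probability, computational complexity.

## 1. Introduction

Sum-Product Networks (SPNs) describe probability distributions by arithmetic circuits, in such a way that one pass through the circuit yields any marginal probability [9]. Credal Sum-Product Networks (CSPNs) replace the weights of each sum node with a set of admissible weights [5, 6]. One can then ask whether a class is more probable than another under every admissible choice, a relation known as credal dominance [12]. Related robustness questions have been studied for selective SPNs [11] and for sentential decision diagrams [4].

The central complexity result about CSPNs is that deciding credal dominance is coNP-hard. It was presented by Mauá et al. in [6] and proved in full in [5, Theorem 5 and Appendix A]. The proof encodes the rescaled numbers $v_i$ of a PARTITION instance as weights $2^{-v_i}$, so that the network computes a quadratic function of a product of selected weights. De Campos had used this device earlier for MAP inference in Bayesian networks [1, Theorem 6]. Since the weights are irrational in general, both proofs must bound the gap between positive and negative instances and show that it survives rounding.

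More recently, Montalván Hernández et al. [7] studied credal circuits that need not be trees, and showed that bounding expectations is NP-hard in that generality. We were unable to consult their argument. Our comparisons are therefore with [5], the only complete proof we know for dominance in trees.

In this note, we prove the theorem without any approximation. We keep the layout of the network in [5] and the idea of a quadratic objective, and make two changes. First, we reduce from SUBSET PRODUCT, whose numbers a product node can combine directly. Second, we arrange for the two classes to measure the second and first moments of a random product $T$, so that their difference is proportional to

$$\mathbb{E}[T^2]-2b\,\mathbb{E}[T]+b^2=\mathbb{E}\big[(T-b)^2\big],$$

where $b$ is the target. This quantity can be made zero exactly when the instance has a solution. Reading a multilinear function as an expectation over independent choices is itself a standard idea (see, e.g., [8]).

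Section 2 fixes the definitions, and Section 3 contains the proof. Section 4 draws three further results from the same identity, and Section 5 concludes.

## 2. Credal Sum-Product Networks

Consider finitely many random variables with finitely many values, and one *indicator* for each value of each variable. For a binary variable $X_i$, the indicators of $X_i=1$ and $X_i=0$ are written $x_i$ and $\bar x_i$.

An SPN is a rooted acyclic directed graph whose leaves are distinct indicators and whose internal nodes are products or weighted sums. The *scope* of a node is the set of variables with an indicator at or below it. As in [5], three conditions are required:

- **Completeness:** all children of a sum node have the same scope.
- **Decomposition:** no two children of a product node share a variable.
- **Normalization:** the weights of a sum node are nonnegative and add up to one.

Given an assignment $z$ to some of the variables, let $\lambda^z$ set to zero the indicators that contradict $z$, and set all others to one. The value $S(\lambda^z)$ of the network is then the probability of $z$. We call a network *tree-shaped* if no internal node has more than one parent; leaves may be shared.

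A CSPN attaches to each sum node a nonempty polytope of normalized weight vectors, given by rational vertices or rational linear inequalities. Choosing one vector from each polytope, independently, gives weights $\mathbf{w}$ and an SPN $S_{\mathbf w}$. A sum node is *precise* if its polytope is a point, and *vacuous* if its polytope is the whole simplex.

A *class* is an assignment to a designated set of class variables, and *evidence* is an assignment to some of the other variables. Given classes $c_1,c_2$ and evidence $e$, write

$$\Delta(\mathbf w)=S_{\mathbf w}(\lambda^{c_1,e})-S_{\mathbf w}(\lambda^{c_2,e}).$$

Class $c_1$ *credally dominates* $c_2$ if $\min_{\mathbf w}\Delta(\mathbf w)>0$. We call DOMINANCE the problem of deciding this inequality, given the CSPN, the two classes and the evidence.

## 3. Credal Classification

We first recall the easy upper bound [5, Theorem 4]. It plays no part in the hardness proof.

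**Theorem 1.** *DOMINANCE belongs to coNP.*

*Proof.* By decomposition, a sum node is reachable from at most one child of any product node. Hence $\Delta$ is affine in the weights of each sum node when the other weights are fixed, and some minimizer uses a vertex of every polytope. Such vertices have polynomial bit size [10, Section 10.2]. They certify that dominance fails, since we can check that they are admissible and that $\Delta(\mathbf w)\le 0$ in polynomial time. (The value of each node lies in $[0,1]$, and its denominator divides the product of the denominators of all weights.) □

For hardness we use SUBSET PRODUCT: given positive integers $a_1,\dots,a_n$ and $b$ in binary, decide whether $\prod_{i\in\mathcal I}a_i=b$ for some $\mathcal I\subseteq\{1,\dots,n\}$. Garey and Johnson credit its NP-hardness to Yao [2, Problem SP14]. We include the argument to show that no difficulty is concealed in the choice of problem.

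**Lemma 1 (Yao).** *SUBSET PRODUCT is NP-hard.*

*Proof.* It is NP-complete to decide, given three-element sets $\mathcal A_1,\dots,\mathcal A_n$ with union $\{1,\dots,m\}$, whether some of them partition $\{1,\dots,m\}$ (EXACT COVER BY 3-SETS [2, Problem SP2]). Let $\pi_j$ be the $j$th prime. As $\pi_m=O(m\log m)$, a sieve lists $\pi_1,\dots,\pi_m$ in polynomial time. Put $a_i=\prod_{j\in\mathcal A_i}\pi_j$ and $b=\pi_1\cdots\pi_m$. By unique factorization, $\prod_{i\in\mathcal I}a_i=b$ if and only if the sets indexed by $\mathcal I$ form a partition. □

We can now prove the main result.

**Theorem 2.** *DOMINANCE is coNP-hard. This holds even when the network is tree-shaped and of height five, the variables are binary, every sum node has two children and is precise or vacuous, and the evidence has positive lower probability.*

*Proof.* Take an instance of SUBSET PRODUCT, and let $M=3\max\{a_1,\dots,a_n,b\}^2$. We use binary class variables $X_0,\dots,X_n$ and binary evidence variables $Y_0,\dots,Y_n$. Class $c_1$ sets every $X_i$ to 1, class $c_2$ sets every $X_i$ to 0, and $e$ sets every $Y_i$ to 1.

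For integers $p,q\ge0$ whose sum $s=p+q$ satisfies $0<s\le M$, define the precise *block*

$$B_i(p,q)=\Big(\frac ps\,x_i+\frac qs\,\bar x_i\Big)\Big(\frac sM\,y_i+\frac{M-s}{M}\,\bar y_i\Big).$$

Its value is $p/M$ at $\lambda^{c_1,e}$ and $q/M$ at $\lambda^{c_2,e}$. The network is

$$
\begin{aligned}
S_{\mathbf w}={}&\frac12\,B_0(1,2b)\prod_{i=1}^n\Big[w_i\,B_i(a_i^2,a_i)+(1-w_i)\,B_i(1,1)\Big]\\
&+\frac12\,B_0(b^2,0)\prod_{i=1}^n B_i(1,1),
\end{aligned}\tag{1}
$$

where each $w_i$ ranges over $[0,1]$ and each occurrence of a block has its own internal nodes. Every block $B_i$ has scope $\{X_i,Y_i\}$, so the network is complete and decomposable. It is normalized, has the stated form, and can be written down in polynomial time.

Fix $\mathbf w$. Let $T_1,\dots,T_n$ be independent, with $T_i=a_i$ with probability $w_i$ and $T_i=1$ otherwise, and let $T=T_1\cdots T_n$. The $i$th square bracket in (1) has value $\mathbb E[T_i^2]/M$ at $\lambda^{c_1,e}$ and $\mathbb E[T_i]/M$ at $\lambda^{c_2,e}$. By independence,

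$$S_{\mathbf w}(\lambda^{c_1,e})=\frac{\mathbb E[T^2]+b^2}{2M^{n+1}},\qquad S_{\mathbf w}(\lambda^{c_2,e})=\frac{2b\,\mathbb E[T]}{2M^{n+1}}.\tag{2}$$

The first equation shows that $e$ has positive lower probability. Subtracting the second from it gives

$$2M^{n+1}\,\Delta(\mathbf w)=\mathbb E\big[(T-b)^2\big].\tag{3}$$

If $\prod_{i\in\mathcal I}a_i=b$ for some $\mathcal I$, take $w_i=1$ for $i\in\mathcal I$ and $w_i=0$ otherwise. Then $T=b$ with probability one, so $\Delta(\mathbf w)=0$. If there is no such $\mathcal I$, then $T$ is always an integer other than $b$, so the right-hand side of (3) is at least 1 for every $\mathbf w$. Thus $c_1$ credally dominates $c_2$ if and only if the instance has no solution. □

Besides building and evaluating a network, the proof in [5] takes five steps:

1. It moves the minimum to a vertex, using a result on multilinear programs.
2. It bounds the gap between positive and negative instances by differentiation.
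3. It rounds the weights and follows the error through the products.
4. It finds a sufficient precision by Taylor expansion.
5. It tunes the root weights to a threshold that depends on this precision.

Equation (3) holds for all $\mathbf w$ and has threshold zero, which removes steps 1 and 5. The weights in (1) are exact rationals, which removes steps 2 to 4.

## 4. Further Hardness Results

As in [5, Theorem 2], hardness carries over to conditional expectations.

**Corollary 1.** *Computing lower or upper conditional expectations in tree-shaped CSPNs is NP-hard, even for a function of the class variables that is specified by two nonzero entries.*

*Proof.* In network (1), let $f$ be $1$ at $c_1$, $-1$ at $c_2$ and $0$ at every other class. Then $\mathbb E_{\mathbf w}(f\mid e)=\Delta(\mathbf w)/S_{\mathbf w}(\lambda^e)$, and the denominator lies in $(0,1]$. By (3), the lower expectation of $f$ is zero if and only if the instance has a solution. For upper expectations, use $-f$. □

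A reduction from PARTITION leaves open the possibility that hardness is due only to very precise weights, because PARTITION is easy on unary inputs. We can rule this out by spreading the factors of $b$ over the blocks.

**Corollary 2.** *Theorem 2 remains true when the numerators and denominators of all weights are written in unary.*

*Proof.* Use the instances built in Lemma 1, repeating sets if necessary so that $n\ge m$. Let $b_i=\pi_i$ for $i\le m$ and $b_i=1$ for $i>m$, so that $b=b_1\cdots b_n$. All $a_i$ and $b_i$ are at most $\pi_m^3$. Take $M=3\pi_m^6$, and replace (1) with

$$
\begin{aligned}
S_{\mathbf w}={}&\frac12\,B_0(1,2)\prod_{i=1}^n\Big[w_i\,B_i(a_i^2,a_ib_i)+(1-w_i)\,B_i(1,b_i)\Big]\\
&+\frac12\,B_0(1,0)\prod_{i=1}^n B_i(b_i^2,0).
\end{aligned}
$$

The $i$th square bracket now has values $\mathbb E[T_i^2]/M$ and $b_i\,\mathbb E[T_i]/M$, so (2) and (3) hold as before. Every fixed weight has denominator at most $M$, which is polynomial in $m$. □

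These networks have many class variables. With a single class variable, dominance in tree-shaped networks can be decided in polynomial time [5, Theorem 3], and the case of general structures was left open in [5, Section 8]. The same identity handles that case. In view of [7], we claim no priority for the statement.

**Corollary 3.** *If internal nodes may have several parents, DOMINANCE is coNP-hard even with a single binary class variable.*

*Proof.* Keep the notation of the proof of Theorem 2, but discard $X_1,\dots,X_n$. For each $i\ge1$, create one vacuous node $W_i=w_iy_i+(1-w_i)\bar y_i$. Give it three precise parents, each with scope $\{Y_i\}$:

$$D_{i,k}=\frac1M\,y_i+\frac{a_i^k-1}{M}\,W_i+\frac{M-a_i^k}{M}\,\bar y_i,\qquad k=0,1,2.$$

Under the evidence, $D_{i,k}$ has value $(1+(a_i^k-1)w_i)/M=\mathbb E[T_i^k]/M$. The network

$$S_{\mathbf w}=\frac13B_0(1,0)\prod_{i=1}^nD_{i,2}+\frac13B_0(0,2b)\prod_{i=1}^nD_{i,1}+\frac13B_0(b^2,0)\prod_{i=1}^nD_{i,0}$$

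is complete, decomposable and normalized, and it satisfies $3M^{n+1}\Delta(\mathbf w)=\mathbb E[(T-b)^2]$. The last paragraph of the proof of Theorem 2 now applies. □

## 5. Conclusion

We derived the coNP-hardness of credal dominance from the fact that a small tree-shaped network can compare the first two moments of a random product. The argument keeps the structural restrictions of the original reduction and needs no numerical estimates. With small changes, it also covers unary weights and, in general networks, a single binary class variable.

Our networks mix precise and vacuous sum nodes, as does the reduction in [5]. The experiments in that paper instead perturb all sum nodes by a common amount $\epsilon$. We have not addressed whether an equally short reduction exists for that family.
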